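# Exact Post-Nonlinear Subspace Identification in Finite Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The null-space criterion of Lyu and Fu removes the unknown distortions of a post-nonlinear (PNL) mixture when the latent data fill an open set. A recording of a smooth signal supplies only a curve of finite length. This work shows that such a curve is enough. The latent signal may be any signal with bounded $C^2$ norm plus a stationary Gaussian fluctuation, which can be arbitrarily weak and smooth to any finite order. With probability tending to one in the duration $T$, the criterion has exactly the same continuous solutions on the recorded range as in the population. In particular, $K+1$ channels in general position recover the whole trajectory of $K\ge2$ components up to an affine map, with zero error. The key is a law of large numbers that is uniform over the unit ball of $L^2$: a localized version of the loss approaches its expectation at rate $T^{-1/2}$ up to logarithms, and this rate is optimal. No smoothness of the distortions and no capacity control of the learner are needed.

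## 1 Introduction

Unsupervised mixture learning seeks latent components from unlabeled mixtures. In the PNL model, each output of an unknown linear system passes through its own unknown invertible function, as happens with uncalibrated sensors. These functions can be identified using independent sources [2], simplex structure [3, 4], or multiple views [5]. Lyu and Fu [1] showed that redundancy among the channels can replace such assumptions: one looks for channel-wise transformations under which the data satisfy a linear equation.

Their exact guarantee requires the equation to hold on an open set of latent values. Yet their applications, such as speech and EEG, produce signals in time. Even at an unlimited sampling rate, a smooth recording traces a set of dimension one and measure zero. The cross-derivatives used in [1] are not available along it, and each typical output value of a channel is seen only finitely often. This suggests a question: *does the criterion become exact after a finite recording time, without more channels than the population theory needs?*

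We show that it does. The contributions are as follows.

**Exact Identification in Finite Time.** With high probability, every continuous solution of the null-space equation along the recording agrees with a population solution on the entire recorded range. This holds for every mixing matrix without parallel rows.

**Performance Analysis Without Capacity Control.** The time-averaged loss bounds the squared distance to the population solutions, for all locally square-integrable functions at once and with no additive error term. This follows from a uniform law of large numbers, whose rate we determine up to logarithms.

**Coverage Is Not Enough.** There are arbitrarily dense analytic trajectories on which exact identification fails. Thus, the results cannot be derived from coverage of the latent space alone.

**Notations.** The rows of $\boldsymbol A$ are $\boldsymbol a_m^\top$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2(\mathbb R)$, or operator norm, and $|I|$ is Lebesgue measure. For $\boldsymbol\phi=(\phi_1,\dots,\phi_M)$, we write $\|\boldsymbol\phi\|_R^2=\sum_m\int_{-R}^R\phi_m^2$. Constants $c,C>0$ may change between lines. They may depend on the model parameters and on the radius or weight in a statement, but never on $T$. We put $\Lambda=\log T$ and take $T$ large. An event is *very likely* if its probability is at least $1-C\exp(-c\Lambda^2)$.

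## 2 Background

### 2.1 PNL Model Identification

The PNL model is $\boldsymbol x=\boldsymbol g(\boldsymbol A\boldsymbol s)$, where $\boldsymbol A\in\mathbb R^{M\times K}$ and $\boldsymbol g$ acts entry-wise. The criterion of [1] seeks an invertible entry-wise $\boldsymbol f$ and a dense $\boldsymbol Q$ with orthonormal columns such that $\boldsymbol Q^\top\boldsymbol f(\boldsymbol x)=\boldsymbol 0$. Suppose that $\boldsymbol s$ ranges over an open set, $\boldsymbol A$ is generic, and $K<M\le K(K+1)/2$. Then [1, Theorem 1] shows that the compositions $h_m=f_m\circ g_m$ are affine if they are twice differentiable.

The finite-data guarantees in this line of work are approximate. For $N$ independent samples, [1, Theorem 2] bounds $\mathbb E\|\boldsymbol h''\|^2$ by an approximation error plus a term of order $N^{-1/4}$ that grows with the network width. It assumes bounded fourth derivatives; see also [4]. Temporal structure has been used in PNL separation and estimation algorithms [6, 7]. We know of no published guarantee that the null-space criterion is exact on a smooth recording of finite duration.

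### 2.2 Equations on Curves and Spectral Gaps

Each column of $\boldsymbol Q$ gives a vanishing sum of ridge functions. On open sets, the continuous summands of such a sum are polynomials when the directions are pairwise independent [8]. Zdun [9] and Paneah [10] proved that Cauchy's equation, restricted to certain special curves, still determines its solutions under differentiability assumptions. These are the closest precedents for our question. They concern particular geometries and do not give $L^2$ stability.

For one column, the squared loss is that of smallest additive principal components [11]. Its off-diagonal terms correspond to the conditional expectation operators of Breiman and Friedman [12]. Along a smooth curve, these become weighted sums of changes of variables. They are not compact, so the usual covering arguments do not apply.

Spectral gaps for sums of changes of variables were obtained from algebraic structure by Bourgain and Yehudayoff [13]. We use the randomness of the path instead. The proof borrows the trace method [14], the idea from random graph lifts of combining random edge weights with local sparsity [15], and local nondeterminism of Gaussian processes [16].

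## 3 Proposed Approach

We observe $\boldsymbol x(t)=\boldsymbol g(\boldsymbol A\boldsymbol s(t))$ for $0\le t\le T$, where each $g_m$ is continuous and injective. Let $z_m(t)=\boldsymbol a_m^\top\boldsymbol s(t)$, and let $\mathcal Z_m=z_m([0,T])$ be its recorded range. The criterion is
$$
\begin{aligned}
\text{find }\ &\boldsymbol Q\in\mathbb R^{M\times D}\text{ and continuous injective }f_1,\dots,f_M\\
\text{s.t. }\ &\boldsymbol Q^\top\boldsymbol f(\boldsymbol x(t))=\boldsymbol 0\ \text{ for all }t\in[0,T],\qquad \boldsymbol Q^\top\boldsymbol Q=\boldsymbol I .
\end{aligned}\tag{1}
$$

**Assumption 1 (Mixing System).** $M>K\ge2$, and the rows of $\boldsymbol A$ are pairwise linearly independent.

**Assumption 2 (Latent Signal).** $\boldsymbol s=\boldsymbol u+\boldsymbol e$. Here $\boldsymbol u$ is a deterministic $C^2$ signal with $\boldsymbol u,\boldsymbol u',\boldsymbol u''$ bounded by a constant $U$. The process $\boldsymbol e$ is centered, stationary and Gaussian, and for some integer $p\ge3$ its spectral density satisfies
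$$
c_0(1+\omega^2)^{-p}\boldsymbol I\preceq \boldsymbol S(\omega)\preceq C_0(1+\omega^2)^{-3}\boldsymbol I. \tag{2}
$$
It is also exponentially $\beta$-mixing: the joint law of its restrictions to $(-\infty,0]$ and $[\tau,\infty)$ is within $C_0\exp(-c_0\tau)$ of the product law in total variation.

An example is the Matérn process with $\boldsymbol S(\omega)=\epsilon^2(1+\omega^2)^{-p}\boldsymbol I$, for any $\epsilon>0$ and integer $p\geq 3$. It has $C^{p-1}$ paths and is a projection of a stable Ornstein–Uhlenbeck process, which gives the mixing property. The fluctuation is part of the signal to be recovered. The components of $\boldsymbol u$ may be completely dependent. Our constants depend on $\boldsymbol u$ only through $U$, so $\boldsymbol u$ may also be random and independent of $\boldsymbol e$.

After a linear change of latent coordinates and a rescaling of each channel, we assume
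$$
\operatorname{Cov}\boldsymbol e(0)=\boldsymbol I,\qquad \|\boldsymbol a_m\|=1,\qquad r:=\max_{m\ne j}|\boldsymbol a_m^\top\boldsymbol a_j|<1 .
$$

### 3.1 Exact Nonlinearity Removal

Let $\mathcal P$ be the space of tuples $\boldsymbol\pi$ of polynomials of degree at most $M-2$ with $\sum_m\pi_m(\boldsymbol a_m^\top\boldsymbol s)=0$ on $\mathbb R^K$. These are the population solutions (see Lemma 2).

**Theorem 1 (Finite-Time Identifiability).** *Under Assumptions 1 and 2, the following holds with probability at least $1-CT^{-c}$. Whenever continuous functions $\phi_m$ satisfy*
$$
\sum_{m=1}^M\phi_m(z_m(t))=0\qquad\text{for all }t\in[0,T], \tag{3}
$$
*there is $\boldsymbol\pi\in\mathcal P$ with $\phi_m=\pi_m$ on $\mathcal Z_m$ for every $m$.*

*On the same event, every solution of (1) satisfies*
$$
\boldsymbol f(\boldsymbol x(t))=\operatorname{Diag}(c_1,\dots,c_M)\boldsymbol A\boldsymbol s(t)+\boldsymbol d\quad\text{for all }t\in[0,T],
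$$
*with all $c_m\ne0$, in each of the following cases:*

*(a) the matrices $\boldsymbol a_m\boldsymbol a_m^\top$ are linearly independent, and $\boldsymbol Q$ has no zero row;*

*(b) every $K$ rows of $\boldsymbol A$ are linearly independent, and $D=M-K$.*

The condition on $\boldsymbol A$ in (a) holds generically when $M\le K(K+1)/2$, so this case is the regime of [1]. Case (b) allows any $M\ge K+1$, and $K+1$ is the smallest number of channels for which a generic $\boldsymbol A^\top$ has a null space. The conclusion covers every recorded instant, including extreme values that a channel reaches only once.

The proof combines a stability estimate on a fixed window with a lemma that reaches the remaining levels.

**Theorem 2 (Stability).** *Under Assumptions 1 and 2, fix $R>0$. It is very likely that all locally square-integrable Borel functions $\phi_1,\dots,\phi_M$ satisfy*
$$
\min_{\boldsymbol\pi\in\mathcal P}\|\boldsymbol\phi-\boldsymbol\pi\|_R^2\le C\,\mathcal J(\boldsymbol\phi),\qquad 
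\mathcal J(\boldsymbol\phi):=\frac1T\int_0^T\Big|\sum_m\phi_m(z_m(t))\Big|^2dt .
$$

This bound applies to a learner of any width or depth. It also covers sampled recordings. If the $\phi_m$ are $\kappa$-Lipschitz and $\|\boldsymbol s'\|\le\Lambda$, which is very likely, then $\mathcal J$ is at most twice the average loss at $N$ equally spaced times plus $C(\kappa\Lambda T/N)^2$. Hence, the discretization error vanishes as the sampling rate grows with $T$ fixed.

**Lemma 1 (Outer Levels).** *There are constants $R$ and $\theta\in(0,1)$ such that the following holds with probability at least $1-CT^{-c}$. For each $m$ and each $x\in\mathcal Z_m$ with $|x|\ge R$, some $t\in[0,T]$ has $z_m(t)=x$ and $|z_j(t)|\le\theta|x|$ for all $j\neq m$.*

Lemma 1 is proved in Appendix A, and Theorem 2 in Section 3.2.

**Proof of Theorem 1.** Take $R$ and $\theta$ from Lemma 1. By Theorem 2 and continuity, some $\boldsymbol\pi\in\mathcal P$ makes every $\psi_m=\phi_m-\pi_m$ vanish on $[-R,R]$. The tuple $\boldsymbol\psi$ also satisfies (3).

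Suppose that each $\psi_j$ vanishes on $\mathcal Z_j\cap[-R',R']$, where $R'\ge R$. For $x\in\mathcal Z_m$ with $R\le|x|\le R'/\theta$, evaluate (3) at the time given by Lemma 1. All other terms vanish, so $\psi_m(x)=0$. Induction proves the first assertion.

For the second, note that each $\mathcal Z_m$ is almost surely a nondegenerate interval. For $\boldsymbol q\in\operatorname{range}(\boldsymbol Q)$, the first assertion gives $\boldsymbol\pi\in\mathcal P$ with $q_mh_m=\pi_m$ on $\mathcal Z_m$. As in [1], taking the Hessian of the identity defining $\mathcal P$ yields
$$
\sum_m\pi_m''(\boldsymbol a_m^\top\boldsymbol s)\,\boldsymbol a_m\boldsymbol a_m^\top=\boldsymbol 0. \tag{4}
$$
In case (a), every $\pi_m$ is therefore affine. For each $m$, choose $\boldsymbol q$ with $q_m\ne0$. Then $h_m$ is affine on $\mathcal Z_m$, and its slope is nonzero by injectivity.

In case (b), take any set $J$ of $K+1$ channels. By a dimension count, $\operatorname{range}(\boldsymbol Q)$ contains a nonzero $\boldsymbol q$ supported in $J$. Then $\pi_m=0$ outside $J$. The matrices $\boldsymbol a_m\boldsymbol a_m^\top$, $m\in J$, are independent: in a basis formed by $K$ of the vectors, the remaining vector has no zero entry. By (4), the $\pi_m$ are affine.

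Their slopes form a linear relation among $\{\boldsymbol a_m\}_{m\in J}$, so they are all zero or all nonzero. Since $h_m$ is injective, the slope of $\pi_m$ is zero exactly when $q_m=0$. As $\boldsymbol q\neq\boldsymbol 0$, every $h_m$ with $m\in J$ is affine on $\mathcal Z_m$ with nonzero slope. The set $J$ was arbitrary. ∎

### 3.2 Finite-Time Performance Analysis

Near a turning point of $z_m$, the loss of an $L^2$ function can be infinite. We therefore localize in position and velocity. The localization is used only in the analysis.

Let $W_1,W_2:\mathbb R^K\to[0,1]$ be smooth, compactly supported and not identically zero, with $|\boldsymbol a_m^\top\boldsymbol v|\ge1$ for all $m$ and all $\boldsymbol v\in\operatorname{supp}W_2$. Define
$$
w(t)=\min\{1,t,T-t\}\,W_1(\boldsymbol s(t))\,W_2(\boldsymbol s'(t)),\qquad
\mathcal L(\boldsymbol\phi)=\frac1T\int_0^Tw(t)\Big|\sum_m\phi_m(z_m(t))\Big|^2dt .
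$$
By (2), the Gaussian vector $(\boldsymbol e(t),\boldsymbol e'(t))$ is nondegenerate. Since $\boldsymbol u$ and $\boldsymbol u'$ are bounded, the expected quadratic form is
$$
\overline{\mathcal L}(\boldsymbol\phi)=\int\Big|\sum_m\phi_m(\boldsymbol a_m^\top\boldsymbol s)\Big|^2W_1(\boldsymbol s)\,\varrho_T(\boldsymbol s)\,d\boldsymbol s, \tag{5}
$$
where $\varrho_T$ is $C$-Lipschitz and $c\le\varrho_T\le C$ on $\operatorname{supp}W_1$.

**Theorem 3 (Uniform Law over $L^2$).** *Under Assumptions 1 and 2, it is very likely that*
$$
\frac{c}{\sqrt{T\log T}}\ \le\ \sup_{\sum_m\|\phi_m\|^2\le1}\big|\mathcal L(\boldsymbol\phi)-\overline{\mathcal L}(\boldsymbol\phi)\big|\ \le\ \eta_T:=\frac{C\log^4T}{\sqrt T}.
$$

For isolated samples, the corresponding supremum is infinite. A curve of finite length thus behaves differently from any finite sample.

The proof, in Appendix C, has three steps. First, matrix concentration handles the coarse scales. Second, at every finer scale, short pieces of the path can be translated independently, which turns the loss into a random block matrix on a graph. Third, this graph has no small dense subgraph, so the trace method gives a bound that does not deteriorate with the scale.

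To deduce Theorem 2, we use a quantitative form of the classical polynomial argument [8], proved in Appendix B.

**Lemma 2 (Population Stability).** *For $R>0$ and locally square-integrable $\phi_m$,*
$$
\min_{\boldsymbol\pi\in\mathcal P}\|\boldsymbol\phi-\boldsymbol\pi\|_R^2\le C\int_{\|\boldsymbol s\|\le R+1}\Big|\sum_m\phi_m(\boldsymbol a_m^\top\boldsymbol s)\Big|^2d\boldsymbol s .
$$

**Proof of Theorem 2.** Enlarge $R$ so that $rR+2\le R-2$. Fix $W_2$. We use Theorem 3 for $M+1$ choices of $W_1$.

First, let $W_1$ equal one on the ball of radius $R-1$ and vanish outside the ball of radius $R$. Subtracting an element of $\mathcal P$ from $\boldsymbol\phi$ changes none of the losses. By Lemma 2, (5), and Theorem 3 applied to $\boldsymbol\phi\mathbf 1_{[-R,R]}$, we may therefore assume
$$
\|\boldsymbol\phi\|_{R-2}^2\le C\overline{\mathcal L}(\boldsymbol\phi)\le C\mathcal J(\boldsymbol\phi)+C\eta_T\|\boldsymbol\phi\|_R^2. \tag{6}
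$$

Next, fix $m$. Let $W_1$ equal one within distance $1$ of the segment $[-R,R]\boldsymbol a_m$ and vanish beyond distance $2$. Where $w>0$, we have $|z_j|\le R-2$ for $j\ne m$.

Let $\boldsymbol\phi^{+}$ have $m$th entry $\phi_m\mathbf 1_{[-R,R]}$ and all others zero. Let $\boldsymbol\phi^{-}$ have $m$th entry zero and other entries $\phi_j\mathbf 1_{[-R+2,R-2]}$. Theorem 3, (5), and the triangle inequality give
$$
c\int_{-R}^R\phi_m^2\le\mathcal L(\boldsymbol\phi^+)\le2\mathcal J(\boldsymbol\phi)+2\mathcal L(\boldsymbol\phi^-)\le2\mathcal J(\boldsymbol\phi)+C\|\boldsymbol\phi\|_{R-2}^2 .
$$
Sum over $m$ and insert (6). For large $T$, the term $C\eta_T\|\boldsymbol\phi\|_R^2$ can be absorbed on the left. ∎

### 3.3 Dense Coverage Does Not Suffice

**Proposition 1.** *Let $K=2$ and $M=3$, and let $\boldsymbol A$ satisfy Assumption 1. There are periodic analytic trajectories, arbitrarily dense in a fixed parallelogram, for which (1) has a solution with non-affine $h_1$ and dense $\boldsymbol Q$ for every $T>0$.*

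**Proof.** For $k\ge2$, define $\boldsymbol s$ by $z_1=\cos kt$ and $z_2=\cos(k+1)t$. These curves become dense in $\{|z_1|,|z_2|\le1\}$ as $k\to\infty$. The Chebyshev polynomials satisfy $\mathsf T_{k+1}(z_1)=\mathsf T_k(z_2)$. Let $\boldsymbol q$ be a unit null vector of $\boldsymbol A^\top$, which has no zero entry. Set
$$
h_1(z)=z+\epsilon\mathsf T_{k+1}(z)/q_1,\qquad h_2(z)=z-\epsilon\mathsf T_k(z)/q_2,\qquad h_3(z)=z .
$$
Then $\sum_mq_mh_m(z_m(t))=0$. For small $\epsilon>0$, the functions $h_1,h_2$ are strictly increasing on $[-1,1]$. Extend them linearly outside this interval and take $f_m=h_m\circ g_m^{-1}$. ∎

By Theorem 1, adding an arbitrarily weak Matérn fluctuation to any of these trajectories restores exact identifiability, with high probability, once $T$ is large.

## 4 Conclusion

A smooth recording of finite length can carry all the identifying information of the population null-space criterion. It does so with the same number of channels and with merely continuous distortions. The reason is that the localized loss converges in operator norm on $L^2$.

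Several limitations remain. First, exactness concerns noiseless continuous-time observations. Second, the lower bound in (2) excludes band-limited and analytic fluctuations, and we do not know whether the results hold for them. Third, the required duration depends on the model, including the strength of the fluctuation, and we have not optimized this dependence. Finally, the results describe the solutions of (1) and do not show that a particular algorithm finds one.

---

# Supplementary Material

By (2), $\boldsymbol e$ has $C^2$ paths, and its $C^2$ norm on a unit interval has Gaussian tails. Hence, the following event is very likely:
$$
\mathcal E=\{\|\boldsymbol s\|,\|\boldsymbol s'\|,\|\boldsymbol s''\|\le\Lambda\text{ on }[0,T+1]\}.
$$

## A Proof of Lemma 1

Choose $\theta\in(r,1)$ and $\epsilon>0$ with $2\theta^2(1-\epsilon)>1+r$. Put $R=2/(\theta-r)$ and $H=\sqrt{2(1-\epsilon)\Lambda}$.

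**Levels with $|x|\ge H$.** It suffices to show that two channels are never simultaneously at least $\theta H$ in absolute value. On $\mathcal E$, such an occurrence forces $|(\boldsymbol a_m\pm\boldsymbol a_j)^\top\boldsymbol e(t)|\ge2\theta H-C$ for one of the signs and some $t\in\Lambda^{-1}\mathbb Z\cap[0,T]$. This variable has variance at most $2(1+r)$. A union bound gives probability at most
$$
CT\Lambda\exp\Big(-\frac{(2\theta H-C)^2}{4(1+r)}\Big)=T^{\,1-2\theta^2(1-\epsilon)/(1+r)+o(1)}\le CT^{-c}.
$$

**Levels with $R\le|x|\le H$.** Fix $x_0\in\Lambda^{-2}\mathbb Z$ with $|x_0|\le H+1$, and consider the event
$$
|z_m(t)-x_0|\le\Lambda^{-2},\qquad\|\boldsymbol s(t)-z_m(t)\boldsymbol a_m\|\le1,\qquad z_m'(t)\ge1. \tag{7}
$$
The standard normal variable $\zeta=\boldsymbol a_m^\top\boldsymbol e(t)$ is independent of $(\boldsymbol e(t)-\zeta\boldsymbol a_m,\ \boldsymbol a_m^\top\boldsymbol e'(t))$, by the normalization and stationarity. The latter vector is nondegenerate on $\boldsymbol a_m^\perp\times\mathbb R$. Thus, (7) has probability at least
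$$
c\Lambda^{-2}\exp(-(H+C)^2/2)=T^{-1+\epsilon-o(1)}.
$$

Test (7) at the multiples of $\lceil\Lambda^2\rceil$ in $[1,T-1]$. By mixing, the tests are independent up to a total variation error $CT\exp(-c\Lambda^2)$. Independent tests all fail with probability at most $\exp(-T^{\epsilon/2})$. There are $O(\Lambda^3)$ pairs $(m,x_0)$, so it is very likely that each has a successful time $t_0$.

Given $x$, take $x_0$ within $\Lambda^{-2}$ of it. On $\mathcal E$, we have $z_m'\ge1/2$ within $4\Lambda^{-2}$ of $t_0$. Some time $t$ in this window therefore has $z_m(t)=x$ and $\|\boldsymbol s(t)-x\boldsymbol a_m\|\le2$. For $j\neq m$, it follows that $|z_j(t)|\le r|x|+2\le\theta|x|$. ∎

## B Proof of Lemma 2

Let $F(\boldsymbol s)=\sum_m\phi_m(\boldsymbol a_m^\top\boldsymbol s)$, and let $\delta$ be its $L^2$ norm on the ball of radius $R+1$. Fix $m$. For $j\ne m$, choose $\boldsymbol v_j$ with $\boldsymbol a_j^\top\boldsymbol v_j=0$ and $\boldsymbol a_m^\top\boldsymbol v_j=1$. Writing $\mathsf D$ for a forward difference, we have
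$$
\Big(\prod_{j\ne m}\mathsf D_{\tau\boldsymbol v_j}\Big)F(\boldsymbol s)=(\mathsf D_\tau^{M-1}\phi_m)(\boldsymbol a_m^\top\boldsymbol s).
$$
Square this and integrate over the ball of radius $R+1/2$. For a fixed small $\tau_0$, we obtain $\|\mathsf D_\tau^{M-1}\phi_m\|_{L^2[-R,R]}\le C\delta$ whenever $0<\tau\le\tau_0$.

Whitney's theorem [17] bounds the $L^2$ distance to polynomials of degree less than $k$ on an interval by a constant times the $k$th $L^2$ modulus of smoothness at any fixed scale $\tau_0$. Hence, some tuple $\widetilde{\boldsymbol\pi}$ of degree at most $M-2$ satisfies $\|\boldsymbol\phi-\widetilde{\boldsymbol\pi}\|_R\le C\delta$.

Consider the linear map $\widetilde{\boldsymbol\pi}\mapsto\sum_m\widetilde\pi_m(\boldsymbol a_m^\top\boldsymbol s)$ into $L^2$ of the ball of radius $R$. It has a finite-dimensional domain and kernel $\mathcal P$. The image of our tuple has norm at most $C\delta$, so the tuple is within $C\delta$ of $\mathcal P$. ∎

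## C Proof of Theorem 3

Fix channels $m,j$, and write $X=z_m$ and $Y=z_j$. Define an operator $B$ on $L^2(\mathbb R)$ by
$$
\langle\phi,B\psi\rangle=\frac1T\int_0^Tw\,\phi(X)\psi(Y)\,dt,\qquad \overline B=\mathbb EB .
$$
Both operators act within a fixed bounded interval. For the upper bound, it suffices to show $\|B-\overline B\|\le C\Lambda^4/\sqrt T$ for every pair $m,j$. By (5), $\overline B$ has a $C$-Lipschitz kernel when $m\ne j$. When $m=j$, it is multiplication by a $C$-Lipschitz function $\overline\rho$.

### C.1 Interaction Between Scales

If $|X''|\le b$ on a time interval $I$, where $b\ge1$, then for every Borel set $V$,
$$
|\{t\in I:\ |X'(t)|\ge1,\ X(t)\in V\}|\le Cb\max\{1,|I|\}\,|V|. \tag{8}
$$
Indeed, cut $I$ into pieces of length at most $1/(2b)$. On each piece that meets $\{|X'|\ge1\}$, the function $X$ is monotone with $|X'|\ge1/2$. The same holds for $Y$. By Cauchy–Schwarz, $\|B\|\le C\Lambda$ on $\mathcal E$.

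For smooth $\phi,\psi$, integration by parts gives
$$
\langle\phi',B\psi\rangle=-\frac1T\int_0^T\phi(X)\Big[\Big(\frac w{X'}\Big)'\psi(Y)+\frac{wY'}{X'}\psi'(Y)\Big]dt. \tag{9}
$$
On $\mathcal E$, both coefficients in brackets are bounded by $C\Lambda$ and supported where $|X'|,|Y'|\ge1$. Thus $B$, and by symmetry $B^*$, has norm at most $C\Lambda^2$ on the Sobolev space $H^1$. By interpolation, the same bound holds on $H^{1/4}$.

When $m=j$, the operator $B$ is multiplication by the weighted occupation density $\rho$ of $X$. Taking $\psi=1$ in (9) and using (8) shows that $\rho$ is $C\Lambda^2$-Lipschitz.

Let $E_i$ average over dyadic intervals of length $2^{-i}$. For $i\ge0$, the Jackson and Bernstein inequalities for the Haar system [18] state
$$
\|(I-E_i)\phi\|\le C2^{-i/4}\|\phi\|_{H^{1/4}},\qquad\|E_i\phi\|_{H^{1/4}}\le C2^{i/4}\|\phi\| .
$$
Consequently, on $\mathcal E$ and for $i\ge i'\ge0$,
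$$
\|(I-E_i)BE_{i'}\|+\|E_{i'}B(I-E_i)\|\le C\Lambda^22^{-(i-i')/4}. \tag{10}
$$

### C.2 Coarse Scales

Set $n_0=\lceil\Lambda^4\rceil$ and $n=(p+1)n_0$. We show that, very likely,
$$
\|E_{2n}(B-\overline B)E_{2n}\|\le C\Lambda^4/\sqrt T. \tag{11}
$$
Write $TE_{2n}BE_{2n}=\sum_kF_k$, where $F_k$ comes from the times in $[k,k+1]\cap[0,T]$. These matrices have dimension at most $\exp(C\Lambda^4)$. By (8), $\|F_k\|\le C(1+\sup_{[k,k+1]}\|\boldsymbol s''\|)$. Set $F_k$ to zero when this supremum exceeds $\Lambda$. This changes nothing on $\mathcal E$, and it changes each expectation by at most $C\exp(-c\Lambda^2)$.

Split the indices into residue classes modulo $\lceil\Lambda^2\rceil$. Within a class, the joint law is within $CT\exp(-c\Lambda^2)$ of the product law.

The matrix Hoeffding inequality [19] says that a sum of $N$ independent centered $d\times d$ matrices, each of norm at most $b$, has norm at least $y$ with probability at most $2d\exp(-y^2/(8Nb^2))$. Take $N\le CT/\Lambda^2$, $b=C\Lambda$, and $y=C'\Lambda^2\sqrt T$ with $C'$ large. Summing over the classes proves (11).

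For $m=j$, the left side of (11) equals $\|E_{2n}(\rho-\overline\rho)\|_\infty$. The Lipschitz bounds then give
$$
\|B-\overline B\|=\|\rho-\overline\rho\|_\infty\le C\Lambda^4/\sqrt T. \tag{12}
$$
From now on, $m\ne j$.

### C.3 Independent Translations

**Lemma 3.** *Let $\lambda$ be smaller than a suitable constant. Let $I_b$ be finitely many intervals or points, of length at most $\lambda$ and at mutual distances at least $\lambda$. Then $\boldsymbol s$ can be realized so that*
$$
\boldsymbol s(t)=\boldsymbol s^\circ(t)+\lambda^p\boldsymbol\xi_b\quad\text{on a neighborhood of each }I_b,
$$
*where the $\boldsymbol\xi_b$ are independent standard Gaussian vectors, independent of the process $\boldsymbol s^\circ$.*

**Proof.** Choose smooth bumps $\beta_b$ equal to one near $I_b$, with disjoint supports of length at most $2\lambda$ and $|\beta_b^{(i)}|\le C\lambda^{-i}$ for $i\le p$. For any vectors $\boldsymbol y_b$,
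$$
\Big\|\sum_b\beta_b\boldsymbol y_b\Big\|_{H^p}^2\le C\lambda^{1-2p}\sum_b\|\boldsymbol y_b\|^2.
$$
By duality and the lower bound in (2), every finitely supported vector measure $\boldsymbol\nu$ satisfies
$$
\lambda^{2p}\sum_b\Big\|\int\beta_b\,d\boldsymbol\nu\Big\|^2\le C\lambda\|\boldsymbol\nu\|_{H^{-p}}^2\le C'\lambda\operatorname{Var}\int\boldsymbol e^\top d\boldsymbol\nu .
$$
If $C'\lambda\le1$, the covariance of $\boldsymbol e$ minus that of $\lambda^p\sum_b\beta_b\boldsymbol\xi_b$ is positive semidefinite. Take $\boldsymbol s^\circ$ to be an independent Gaussian process with this covariance and mean $\boldsymbol u$. ∎

The first consequence is that the curve $(X,Y)$ cannot approach a small grid too often.

**Lemma 4.** *It is very likely that the following holds for all integers $\ell\ge\Lambda^2$ and $1\le v\le\ell^3$, and all sets $\mathcal X,\mathcal Y$ of at most $v$ real numbers each. There are no $12v$ times in $[0,T]$, at mutual distances at least $2^{-\ell/(4p)}$, at which $(X,Y)$ is within $3\cdot2^{-\ell}$ of $\mathcal X\times\mathcal Y$ in the maximum norm.*

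**Proof.** On $\mathcal E$, we may restrict the levels to $[-\Lambda-1,\Lambda+1]$. Round the levels and times down to $2^{-\ell}\mathbb Z$. The tolerance becomes $C\Lambda2^{-\ell}$, and the times remain $\lambda=2^{-\ell/(4p)}/2$ apart.

Fix the rounded times. By Lemma 3, the corresponding points $(X,Y)$ are independent given $\boldsymbol s^\circ$. Since $r<1$, each has a density bounded by $C\lambda^{-2p}\le C2^{\ell/2}$. A union bound over the levels, the times, and the grid point assigned to each time gives
$$
(C\Lambda2^\ell)^{2v}\big(CT2^\ell\cdot v^2\cdot\Lambda^22^{-2\ell}\cdot2^{\ell/2}\big)^{12v}\le2^{3\ell v}2^{-4\ell v}=2^{-\ell v}.
$$
The sum over $v$ and $\ell\ge\Lambda^2$ is at most $C2^{-\Lambda^2}$. ∎

### C.4 The Graph of a Recording

Fix an integer $L\ge n_0$ and put $\lambda=2^{-L}$. Consider the blocks $I_b=[t_b,t_b+\lambda]\cap[0,T]$, where $t_b=b\lambda\in[0,T)$ and $b$ has a fixed parity. Apply Lemma 3, and let $X^\circ,Y^\circ$ be the two channels of $\boldsymbol s^\circ$. On these blocks, $\boldsymbol s'=(\boldsymbol s^\circ)'$.

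Call a block *active* if $W_2(\boldsymbol s')$ is not identically zero on it. Form a bipartite multigraph $\Gamma$ on two copies of $\lambda\mathbb Z$. Each active block $b$ is an edge joining $\lambda\lfloor X^\circ(t_b)/\lambda\rfloor$ to $\lambda\lfloor Y^\circ(t_b)/\lambda\rfloor$. Discard isolated vertices. The graph depends only on $\boldsymbol s^\circ$, as does the event $\mathcal G$ that:

1. $1/2\le|X'|,|Y'|\le C$ on every active block;
2. all degrees of $\Gamma$ are at most $d=C\Lambda T$;
3. every nonempty subgraph with at most $L+1$ vertices has a vertex of degree at most $\Delta=408(9p)^4$.

**Lemma 5.** *If $\mathcal E$ and the conclusion of Lemma 4 hold, and $\max_b\|\boldsymbol\xi_b\|\le\lambda^{-1/2}$, then $\mathcal G$ holds.*

**Proof.** Property 1 follows because $\boldsymbol s'$ changes by at most $\lambda\Lambda$ on a block.

An edge $b$ at a vertex $x$ on the $X$ side has $|X(t_b)-x|\le2\lambda$. If two such times are within $1/(4\Lambda)$ of each other, then $|X'|\ge1/4$ between them, so they are within $16\lambda$. Hence, at most $17$ incident times lie within $1/(4\Lambda)$ of any given incident time. The $Y$ side is the same. This proves property 2. It also shows that any set of more than $\Delta$ edges at a vertex contains at least $\Delta/17$ whose times are mutually $1/(4\Lambda)$ apart.

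Suppose that a subgraph with at most $L+1$ vertices has all degrees greater than $\Delta$. Let $v(\ell)\ge1$ be the largest size of a set of its vertices in which any two on the same side are at least $2^{-\ell}$ apart. Take an integer $\ell$ with $\sqrt L\le\ell\le L$, and put $\ell'=\lfloor\ell/(8p)\rfloor$. Note that $\ell\ge\Lambda^2$ and $\ell'\ge\ell/(9p)$.

A largest separated set at scale $\ell$ gives sets $\mathcal X,\mathcal Y$ of size at most $v(\ell)\le\ell^3$. By maximality, at every edge time of the subgraph, $(X,Y)$ is within $2^{-\ell}+2\lambda\le3\cdot2^{-\ell}$ of $\mathcal X\times\mathcal Y$.

One side of the subgraph has at least $v(\ell')/2$ vertices that are $2^{-\ell'}$ apart. At each of them, choose at least $\Delta/17$ separated edge times as above. Times from different vertices are at least $(2^{-\ell'}-4\lambda)/\Lambda$ apart. All the chosen times are therefore $2^{-\ell/(4p)}$ apart. Lemma 4 gives $\Delta v(\ell')/34<12v(\ell)$, and so
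$$
v(\ell)\ge(9p)^4v(\ell')\ge(\ell/\ell')^4v(\ell').
$$
Iterate from $\ell=L$ until the index falls below $\sqrt L$. This yields $v(L)\ge L^2>L+1$, a contradiction. ∎

**Lemma 6.** *Under properties 2 and 3, at most $(Cd)^L$ closed walks of length $2L$ from a given vertex use no edge exactly once. Here $C$ depends only on $\Delta$.*

**Proof.** The edges used by such a walk form a connected subgraph $H$ with at most $L$ edges and $L+1$ vertices. Fix $H$. By repeatedly deleting a vertex of degree at most $\Delta$, orient $H$ so that all out-degrees are at most $\Delta$.

Give a step from $x$ the weight $1/(2\deg_Hx)$, plus $1/(2\Delta)$ if it follows the orientation. The weights leaving a vertex sum to at most one. Let $\mu(\alpha)$ be the product of the weights along a closed walk $\alpha$ of length $2L$ from the given vertex, and let $\overline\alpha$ be its reversal. By Cauchy–Schwarz,
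$$
\sum_\alpha\sqrt{\mu(\alpha)\mu(\overline\alpha)}\le1 .
$$
Each traversal of an edge $b$ contributes a factor at least $(4\Delta\deg_H(\operatorname{head}b))^{-1/2}$ to the summand. Use this bound for two traversals of each edge, and use $\deg_H\le d$ for the rest. The number of admissible walks with edge set $H$ is then at most
$$
(4\Delta d)^L\prod_{b\in H}\frac{\deg_H(\operatorname{head}b)}{d}. \tag{13}
$$

Choose a spanning tree of $H$ rooted at the given vertex. Suppose that it has $k$ edges and that $x$ has $\kappa_x$ children. Each factor in the product is at most one, so we may drop the non-tree edges. A vertex $x$ is the head of at most $\kappa_x+1$ tree edges, and
$$
(\deg_Hx)^{\kappa_x+1}\le(\kappa_x+1)!\exp(\deg_Hx)\le2^{\kappa_x}\kappa_x!\exp(\deg_Hx).
$$
Since $\sum_x\deg_Hx\le2L$, the product in (13) is at most $C^Ld^{-k}\prod_x\kappa_x!$.

The sum of $\prod_x\kappa_x!$ over rooted $k$-edge subtrees of $\Gamma$ counts these subtrees with their children ordered. It is at most $(4d)^k$, because there are at most $4^k$ ordered shapes and $d^k$ embeddings of each. Finally, property 3 implies that the vertices of a given tree span at most $\Delta(L+1)$ edges of $\Gamma$. The tree therefore belongs to at most $2^{\Delta(L+1)}$ choices of $H$. Summing over $k\le L$ proves the claim. ∎

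### C.5 Fine Scales

**Lemma 7.** *Let $\Pi_L=E_{3(p+1)L}-E_{(p+1)L}$. It is very likely that $\|\Pi_LB\Pi_L\|\le C\sqrt{\Lambda/T}$ for all integers $L\ge n_0$.*

**Proof.** Fix $L$ and a parity, and condition on a path $\boldsymbol s^\circ$ for which $\mathcal G$ holds. Let $B_b$ be the contribution of the active block $I_b$ to $B$, and set
$$
G_b=\Pi_LB_b\Pi_L\,\mathbf 1\{\|\boldsymbol\xi_b\|\le\lambda^{-1/2}\}.
$$
These operators are independent. By property 1 and a change of variables, $\|B_b\|\le2/T$ for every value of $\boldsymbol\xi_b$.

*The means are small.* Dropping the indicator and replacing $W_1(\boldsymbol s)$ by $W_1(\boldsymbol s^\circ)$ changes $\mathbb EG_b$ by at most $C\lambda/T$ in norm. For $\phi,\psi\in\operatorname{range}\Pi_L$, the remaining random factor in the integrand is
$$
\phi(X^\circ+\lambda^p\boldsymbol a_m^\top\boldsymbol\xi_b)\,\psi(Y^\circ+\lambda^p\boldsymbol a_j^\top\boldsymbol\xi_b).
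$$
Given $\boldsymbol a_j^\top\boldsymbol\xi_b$, the variable $\boldsymbol a_m^\top\boldsymbol\xi_b$ has variance at least $1-r^2$. Averaging over it replaces $\phi$ by a translate of $\phi*\gamma$, where $\gamma$ is a centered Gaussian density with $\|\gamma'\|_{L^1}\le C\lambda^{-p}$.

Now $E_{(p+1)L}\phi=0$. By duality and the Poincaré inequality on dyadic intervals,
$$
\|\phi*\gamma\|\le\lambda^{p+1}\|\gamma'\|_{L^1}\|\phi\|\le C\lambda\|\phi\| .
$$
Hence, $\|\mathbb EG_b\|\le C\lambda/T$.

*Passing to the graph.* For a vertex $x$, let $\mathcal H_x$ consist of the functions in $\operatorname{range}\Pi_L$ supported in $[x-C_1\lambda,x+C_1\lambda]$, where $C_1$ is a large fixed integer. Restriction to such an interval commutes with $\Pi_L$. By property 1 and the indicator, $G_b$ acts only between the spaces at the two ends of edge $b$.

Let $\boldsymbol G$ be the symmetric block matrix on $\bigoplus_x\mathcal H_x$ obtained by placing $G_b$ and its adjoint on each edge, adding parallel edges. The intervals have bounded overlap, so $\|\sum_bG_b\|\le C\|\boldsymbol G\|$. There are at most $CT2^L$ vertices, so $\boldsymbol G$ has dimension at most $2^{CL}$. By the Schur test,
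$$
\|\mathbb E\boldsymbol G\|\le Cd\lambda/T\le C\Lambda\lambda.
$$

*The trace bound.* Expand $\operatorname{Tr}(\boldsymbol G-\mathbb E\boldsymbol G)^{2L}$ over closed walks. A walk that uses some edge exactly once has expectation zero, by independence. Each centered block has norm at most $4/T$. Lemma 6 gives
$$
\mathbb E\operatorname{Tr}(\boldsymbol G-\mathbb E\boldsymbol G)^{2L}\le2^{CL}(Cd)^L(4/T)^{2L}\le(C\Lambda/T)^L .
$$
By Markov's inequality and the bound on the mean, $\|\sum_bG_b\|\le C\sqrt{\Lambda/T}$ except with conditional probability $2^{-L}$.

Consider the event that $\mathcal E$ and the conclusion of Lemma 4 hold, but the contribution of this parity to $\Pi_LB\Pi_L$ exceeds that bound. By Lemma 5, its probability is at most
$$
2^{-L}+CT\lambda^{-1}\exp(-c/\lambda).
$$
This event depends only on $\boldsymbol s$, so we may use a different realization from Lemma 3 for each $L$ and parity. Summing over both parities and all $L\ge n_0$ completes the proof. ∎

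### C.6 Combining the Results

**Upper bound.** Let $P_0=E_n$ and $P_k=E_{(k+1)n}-E_{kn}$ for $k\ge1$. These orthogonal projections sum to the identity, and $P_0+P_1=E_{2n}$.

If $k,k'\ge1$ and $|k-k'|\le1$, the ranges of $P_k$ and $P_{k'}$ lie in that of $\Pi_L$ with $L=n_0\min\{k,k'\}$. Lemma 7 gives $\|P_kBP_{k'}\|\le C\sqrt{\Lambda/T}$. If $|k-k'|\ge2$, then (10) gives
$$
\|P_kBP_{k'}\|\le C\Lambda^22^{-(|k-k'|-1)n/4}.
$$
These cases cover every block of $B-E_{2n}BE_{2n}$. By the Schur test, that operator has norm at most $C\sqrt{\Lambda/T}$. Since $\overline B$ has a Lipschitz kernel with bounded support, $\|\overline B-E_{2n}\overline BE_{2n}\|\le C2^{-2n}$. Together with (11) and (12), this proves the upper bound.

**Lower bound.** By (5) and (12), the occupation density $\rho$ of $X$ is at least $c$ on some fixed interval. Let $I$ be an open subinterval, and set
$$
J=Y(\{t:\ w(t)>0,\ X(t)\in I\}).
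$$
Since $|Y'|\le C$ where $w>0$, inequality (8) gives $|J|\le C\Lambda T|I|$. Moreover,
$$
\langle\mathbf 1_I,B\mathbf 1_J\rangle=\int_I\rho\ge c|I|,\qquad
\langle\mathbf 1_I,\overline B\mathbf 1_J\rangle\le C|I||J|,\qquad
\|\mathbf 1_I\|\|\mathbf 1_J\|\le C|I|\sqrt{\Lambda T}.
$$
Letting $|I|\to0$ yields $\|B-\overline B\|\ge c/\sqrt{\Lambda T}$.

Finally, evaluate $\mathcal L-\overline{\mathcal L}$ at the two tuples with entries $(\phi,\pm\psi)$ in positions $m,j$ and zeros elsewhere. The two values differ by $4\langle\phi,(B-\overline B)\psi\rangle$, which proves the lower bound. ∎
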